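# The Price of a Missing Clock: Tower-Type Sample Complexity of Offline Reinforcement Learning in Cyclic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cyclic Markov decision processes (MDPs) of Lee, Sarteau and Kosorok (2026), each stage lasts a bounded but variable number of undiscounted steps, and the data need not record how far a stage has progressed. We show that, without Bellman completeness, this omission makes the sample complexity of offline learning non-elementary. If a stage can last $h$ steps, constant accuracy requires as many transitions as a tower of twos of height $h-9$. This holds with two actions, uniformly random logging, a constant coverage coefficient, and an optimal Q-function that is one of two known affine functions. A tournament estimator shows that height $h+O(1)$ suffices. For every choice of stage horizons and discounts, we also determine the exact exponent $r^*$ of the sample complexity $\epsilon^{-r^*+o(1)}$. In episodic problems with two equally likely actions, $r^*=2$ up to horizon four, while $r^*>4\times10^9$ at horizon seven. With time stamps, the episodic exponent is $2$ at every horizon.

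## 1. Introduction and Related Work

Many repeated decision problems pass through phases of uncertain length, such as a hospital stay or the interval between meals. Lee et al. (2026) model them as cyclic MDPs. Stage $k$ ends at a terminal state-action pair within $H_k$ steps, and discounting occurs only between stages. A selling point of the model is that steps within a stage need not be counted. For their algorithm CycleFQI, they state a sample complexity polynomial in the horizons, assuming only that the data cover all policies and that the function class approximates $Q^*$.

We ask what any algorithm can achieve when the class is only known to contain $Q^*$. We work with favorable data: transitions sampled from the stationary law of a behavior policy that tries every action. Learning is then always possible, but the uncounted steps turn out to be its dominant cost.

*Offline Learning with Completeness.* Standard analyses of fitted Q-iteration require the class to approximate every Bellman target (Munos and Szepesvári, 2008; Chen and Jiang, 2019). Under this condition, Xi and Xie (2026) show that the optimal dependence on the effective horizon is quadratic, for normalized accuracy. Xie and Jiang (2021) dispense with completeness by bounding every transition density relative to the data.

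*Lower Bounds under Realizability.* Foster et al. (2022) show that realizability and coverage do not suffice for arbitrary data distributions. For data induced by a policy at selected times, they prove a lower bound of order $\min\{2^{C/32},2^{1/(1-\gamma)}\}$, where $C$ is the coverage coefficient. Jia et al. (2024) prove a $2^{\Omega(H)}$ bound for policy evaluation from time-indexed behavior data with $C=O(H^3)$. We borrow two devices from these papers: a random hidden partition of the states, and auxiliary exit states that make an aggregated model consistent with realizability. To our knowledge, no tower-type lower bound was known for behavior data.

*Unrecorded Time.* Pardo et al. (2018) observe that hiding a time limit can destroy the Markov property. Here the state is fully observed and Markov, and $Q^*$ depends only on the state and action. Offline learning with undiscounted episodes of variable length has been studied in the tabular case by Yin et al. (2022).

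This paper makes three contributions.

- *A Tower Lower Bound*: At constant accuracy and coverage, each additional uncounted step can exponentiate the required sample size (Theorem 2).
- *The Exact Exponent*: We give an estimator whose exponent in $1/\epsilon$ is optimal for every cycle (Theorems 4 and 5). It also matches the height of the tower up to an additive constant (Corollary 6).
- *Consequences for Cyclic Modeling*: Smoothness of $Q^*$ does not remove the tower (Corollary 7). Stage labels shorten it, and time stamps remove it (Proposition 8).

## 2. Problem Setup: Cyclic MDP without a Clock

Table 1 collects the main notation.

| Symbol | Description |
|---|---|
| $K,\ H_k,\ \gamma_k$ | Number of stages; horizon and exit discount of stage $k$ |
| $H,\ H_{\max}$ | $\sum_kH_k$ and $\max_kH_k$ |
| $\gamma_{\rm cycle},\ Y$ | $\prod_k\gamma_k<1$ and the value bound $H/(1-\gamma_{\rm cycle})$ |
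| $1/A$ | Lower bound on the logging probabilities |
| $\mathrm{tow}(j)$ | $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$ |

*Table 1: Notation.*

### 2.1 Structure of the Cyclic MDP

Stage $k$ has a state space $\mathcal S_k\subseteq[0,1]^{d_k}$, a finite action set, and a set $\mathcal T_k$ of terminal pairs. Stage indices are taken modulo $K$, and every state carries its stage label.

A pair $z=(s,a)$ of stage $k$ yields a reward $R\in[0,1]$ and a next state $s'\sim P(\cdot\mid z)$. If $z\notin\mathcal T_k$, then $s'\in\mathcal S_k$ and the step has discount $\gamma(z)=1$. If $z\in\mathcal T_k$, then $s'\in\mathcal S_{k+1}$ and $\gamma(z)=\gamma_k\in[0,1]$. We absorb the stage maps $\phi_k$ of Lee et al. (2026) into $P$.

From any pair of stage $k$ and under any policy, one of the first $H_k$ pairs is almost surely terminal. Consequently, any $H$ consecutive pairs include a terminal pair of every stage.

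All stages are optimized. Writing $V_f(s)=\max_af(s,a)$, the optimal Q-function is the unique bounded solution of
$$Q^*(z)=\mathbb E[R+\gamma(z)V_{Q^*}(s')\mid z].$$

### 2.2 Data and Sample Complexity

**Assumption 1 (Stationary Logging).** For some $A\ge2$, a behavior policy satisfies $\pi^b(a\mid s)\ge1/A$ for all $(s,a)$. The data are $n$ independent tuples $(z,R,s')$, with $z$ drawn from an invariant distribution $\nu$ of the state-action chain under $\pi^b$.

Let $\eta_k$ be the law of the state under $\nu$, conditional on stage $k$. The suboptimality gap is
$$\mathrm{Gap}(\pi)=\max_k\mathbb E_{s\sim\eta_k}[V^*(s)-V^\pi(s)].$$

The learner knows the spaces, the terminal sets and the parameters $A,H_k,\gamma_k$. It also receives a class $\mathcal F$ of at most $N$ functions from pairs to $[0,Y]$, where $N\ge2$. For fixed parameters, let $n^*(\epsilon,N)$ be the least $n$ for which some algorithm achieves $\mathrm{Gap}\le\epsilon$ with probability at least $3/4$, on every instance satisfying Assumption 1 and $Q^*\in\mathcal F$.

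### 2.3 The Critical Exponent

For $r\ge2$ and $u>0$, put
$$\varphi_r(u)=r-(r-1)(A/u)^{1/(r-1)},\qquad\Phi_r(u)=\max\{\varphi_r(u),0\},$$
and set $\Phi_r(0)=0$. Minimizing over $y$ shows that
$$r\,x^{r-1}(x-y)\ \ge\ \varphi_r(u)\,x^r-\frac uA\,y^r\qquad(x,y\ge0).\tag{1}$$
Taking $x=y=1$ gives $\Phi_r(u)\le u/A$. We write $\Phi_r^j$ for the $j$-fold iterate.

**Definition 1 (Critical Exponent).** Let
$$m_h(r)=\sup_{u>0}\frac{\Phi_r^{h-1}(u)}{Au}.$$
Call $r\ge2$ *stable* if $\prod_km_{H_k}(r)>\gamma_{\rm cycle}^{\,r}$. The critical exponent $r^*$ is the infimum of the stable values.

## 3. Proposed Method: A Weighted Power Tournament

The estimator compares candidates in pairs, as in Xie and Jiang (2021). It uses an antisymmetric statistic and a min-max rule, as in $\rho$-estimation (Baraud et al., 2017). Each comparison weights temporal-difference errors by a power of the disagreement between the two candidates.

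*Weights.* Fix a stable $r$. By continuity, there are $\tilde A>A$, numbers $u_k>0$, and positive $\tilde\gamma_k\ge\gamma_k$ such that
$$\tilde m_k:=\frac{\tilde\Phi^{H_k-1}(u_k)}{\tilde Au_k}\qquad\text{satisfy}\qquad\prod_k\tilde m_k\ge\prod_k\tilde\gamma_k^{\,r}.\tag{2}$$
Here $\tilde\Phi$ is $\Phi_r$ with $\tilde A$ in place of $A$.

Define $\lambda_{k+1}=\tilde\gamma_k^{\,r}\lambda_k/\tilde m_{k+1}$ for $k<K$, and choose $\lambda_1>0$ so that $\max_k\max\{\lambda_k,\lambda_k/u_k\}=1$. By (2),
$$\gamma_k^{\,r}\lambda_k\le\tilde m_{k+1}\lambda_{k+1}\quad\text{for every }k,\text{ including }k=K.\tag{3}$$
Set $\omega=\lambda_k$ on $\mathcal T_k$ and $\omega=\lambda_k/u_k$ on the other pairs of stage $k$. Finally, let
$$\kappa=\frac{\tilde A-A}{r}\min_k\tilde m_k\lambda_k\in(0,1].$$

**Algorithm 1 (Weighted Power Tournament).**

1. For each $f\in\mathcal F$ and each tuple, compute $\delta_f^i=f(z_i)-R_i-\gamma(z_i)V_f(s_i')$.
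2. With $\psi(x)=\operatorname{sgn}(x)|x|^{r-1}$, compute
$$D(f,f')=\frac1n\sum_{i=1}^n\omega(z_i)\,\psi\big(f(z_i)-f'(z_i)\big)\,\big(\delta_f^i+\delta_{f'}^i\big).$$
3. Return the greedy policy $\hat\pi$ of $\hat f\in\arg\min_{f\in\mathcal F}\max_{f'\in\mathcal F}D(f,f')$.

## 4. Finite-Sample Analysis

We first give the lower bound at constant accuracy. We then bound the error of Algorithm 1, show that its exponent is optimal, and draw the consequences for Besov classes and stage labels. All proofs are in the appendices.

### 4.1 A Tower Lower Bound at Constant Accuracy

**Theorem 2 (Tower Lower Bound).** For all parameters with $H_{\max}\ge10$,
$$n^*(10^{-4},2)>\mathrm{tow}(H_{\max}-9).$$
The hard instances have state spaces $[0,1]^5$, two actions and uniformly random logging. Both members of $\mathcal F$ are affine in the state.

When $K=1$, the instances also have coverage coefficient at most $2^{12}$. That is, starting from $\eta_1$, the law of $(s_t,a_t)$ is at most $2^{12}\nu$ for every $t$ and every possibly non-stationary policy.

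The construction arranges states in levels, each logged half as often as the level below. The data show a random walk that tends to climb, and the two candidates can be distinguished only at the top.

Every real trajectory must leave the stage within the horizon, and frequent visible exits would stop the walk from climbing. The remaining steps are spent hiding these forced exits. A trajectory jumps down to a more populous level, where it forms a smaller minority. A minority of share $4^{-t}$ can jump down $2\cdot2^t$ levels without reversing the average drift, and its share then becomes $4^{-2^t}$. Each step therefore buys one exponentiation.

**Remark 3 (Relation to the CycleFQI Bound).** For $K=1$, these instances satisfy the coverage assumption of Lee et al. (2026), with zero approximation error and covering number at most two. Their suboptimality theorem would then give a sample complexity polynomial in $H$, so it cannot hold as stated, for any algorithm. The discrepancy lies in their iterative regression lemma, which assumes that every Bellman target is approximable, whereas the theorem measures only the approximation of $Q^*$. Foster et al. (2022) already show that some further assumption is needed for arbitrary data. Theorem 2 shows how little is repaired by assuming stationary, uniformly random logging.

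### 4.2 High-Probability Bound and the Exact Exponent

**Theorem 4 (Suboptimality Bound).** Let $r$ be stable, and put $\zeta=\min_{f\in\mathcal F}\|f-Q^*\|_\infty$. Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Gap}(\hat\pi)\le\frac{34H^2A^{H/r}}{\kappa\,(1-\gamma_{\rm cycle}A^{H/r})}\left[\zeta+Y\left(\frac{\log(N/\delta)}{n}\right)^{1/r}\right].$$

The denominator is positive: $m_h(r)\le A^{-h}$, so stability implies $\gamma_{\rm cycle}^r<A^{-H}$. The theorem needs neither completeness nor a separate coverage assumption. The next result shows that its exponent cannot be improved.

**Theorem 5 (Exact Exponent).** For all parameters and every $N\ge2$,
$$\lim_{\epsilon\downarrow0}\frac{\log n^*(\epsilon,N)}{\log(1/\epsilon)}=r^*.$$
The lower bound holds with two candidates that are affine on $[0,1]^5$.

**Corollary 6 (Height of the Tower).** Let $E_0=0$ and $E_{j+1}=Ae^{E_j-1}$. If $h=H_{\max}\ge2$, then $r^*\ge E_{h-2}$. Moreover, there is an integer $c$, depending only on $A,K$ and the discounts, such that for all $h\ge c$ and $\epsilon\le1/2$,
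$$\mathrm{tow}(h-c)\le r^*\le\mathrm{tow}(h+c),\qquad n^*(\epsilon,N)\le\epsilon^{-\mathrm{tow}(h+c)}\log N.$$

Together with Theorem 2, this places $n^*(10^{-4},2)$ between towers of height $H_{\max}\pm O(1)$. For comparison, an ordinary discounted MDP has $K=H=1$ and $r^*=\max\{2,\log A/\log(1/\gamma)\}$, which is only linear in the effective horizon.

In the episodic case $\gamma_{\rm cycle}=0$ with $H_{\max}\ge2$, stability reduces to $\Phi_r^{H_{\max}-2}(r)>0$. Table 2 shows how early the growth sets in.

| $H_{\max}$ | $\le4$ | $5$ | $6$ | $7$ | $8$ |
|---|---|---|---|---|---|
| $r^*$ | $2$ | $\approx4.38$ | $\approx28.0$ | $>4\times10^9$ | $>10^{10^9}$ |

*Table 2: The exponent for $A=2$ and $\gamma_{\rm cycle}=0$. The last two entries use $r^*\ge E_{H_{\max}-2}$.*

### 4.3 Rates in Besov Spaces

**Corollary 7 (Besov Regularity).** Suppose that Assumption 1 holds and that each $Q_k^*(\cdot,a)$ lies in a fixed ball of $B^{s_k}_{p_k,q_k}([0,1]^{d_k})$, with $s_k>d_k/p_k$. Put $\bar d=\max_kd_k/s_k$.

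For every stable $r$, the gap $O(n^{-1/(r+\bar d)})$ is attainable uniformly over this class, with probability at least $3/4$. If all $d_k\ge5$ and the radii are large enough, no algorithm attains $O(n^{-b})$ with $b>1/r^*$.

When $r=2$ is stable, we recover the worst-stage rate $\max_kn^{-s_k/(2s_k+d_k)}$ without completeness. When $r^*$ is large, no amount of smoothness brings that rate back.

### 4.4 The Value of Stage Labels and Time Stamps

Lee et al. (2026) motivate stage decomposition by comparing the largest stage dimension with the sum of the dimensions. Corollary 6 gives an analogous comparison for horizons. Cycles with labeled stages have a tower of height $\max_kH_k+O(1)$. A single stage of the same total length has one of height $\sum_kH_k+O(1)$. A full clock removes the tower.

**Proposition 8 (Time Stamps).** Let $\gamma_{\rm cycle}=0$ and $Q^*\in\mathcal F$. Suppose that each tuple in Assumption 1 also records its step number within the current stage visit. Then $A^{O(H)}\epsilon^{-2}\log N$ tuples suffice for $\mathrm{Gap}\le\epsilon$ with probability at least $3/4$.

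This applies in particular to the episodic instances of Theorem 2.

## 5. Discussion and Conclusion

Our lower bounds use independent transitions, which is the sampling model in the analysis of CycleFQI. They do not apply to logs that can be reassembled into trajectories, because those reveal the clock. Theorem 5 optimizes over all instances satisfying Assumption 1, and fixing a coverage coefficient as well could lower the exact exponent. For Besov balls, we locate the optimal rate exponent only between $1/(r^*+\bar d)$ and $1/r^*$. Algorithm 1 makes $N^2$ comparisons, so it is practical only for small classes.

Within these limits, the cost of uncounted steps is now determined. A bounded stage length makes a power of the Bellman operator a contraction, but it provides almost no statistical stability. When completeness is in doubt, the step number should be recorded even if $Q^*$ does not depend on it.

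## Appendix A. Technical Lemmas

**Lemma 9 (Weighted Coercivity).** Let $r,\omega,\kappa$ be as in Section 3, and draw $(z,s')$ as in Assumption 1. Every bounded measurable function $g$ on pairs satisfies
$$\mathbb E\Big[\omega(z)|g(z)|^{r-1}\Big(|g(z)|-\gamma(z)\max_a|g(s',a)|\Big)\Big]\ge\kappa\|g\|_{r,\nu}^r.$$

For the lower bounds, a *position* is a stage $k$ together with a step in $\{1,\dots,H_k\}$. Positions are ordered cyclically. A position is *terminal* if its step is $H_k$. Its discount is $\gamma_k$ in that case and $1$ otherwise. Positions with the same stage and the same terminal status form a *group*.

**Definition 10 (Ladder).** A ladder is a finite set of nodes, partitioned into cells. Each node $v$ has a position with discount $\gamma(v)>0$, a weight $w(v)>0$, and an amplitude $g(v)>0$. It has at most one successor $v^+$, which occupies the next position. Distinct nodes have distinct successors. Nodes in a cell share their group and amplitude.

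Set $g(v^+)=0$ if $v$ has no successor, and write
$$\bar g(v)=g(v)/\gamma(v),\qquad\Delta(v)=g(v^+)-\bar g(v).$$
We require the following for some $\theta\in(0,1)$.

- **(L1)** $\sum_vw(v)\le1/(4A)$, and $w(v^+)\ge w(v)/A$ whenever $v^+$ exists.
- **(L2)** $\bar g(v)\le\theta$ for all $v$.
- **(L3)** One cell is a single *decision node* $v_0$. It is not a successor, and $\Delta(v_0)=0$.
- **(L4)** Every other cell $c$ is either a *top cell*, whose nodes have no successors, or is *balanced*:
$$\sum_{v\in c}w(v)\big(\Delta(v)-\theta|\Delta(v)|\big)\ge0.$$

Let $w_{\rm top}$ be the total weight of the top cells.

**Lemma 11 (Ladders Are Hard).** Given a ladder and $n\le1/(4w_{\rm top})$, there is a family of two-action instances on $[0,1]^5$ with the following properties. They satisfy Assumption 1 with $\pi^b(1\mid s)=1/A$. They share their terminal sets and a realizable class of two affine functions. On some member of the family, any given algorithm has
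$$\mathrm{Gap}\ge g(v_0)w(v_0)/5$$
with probability at least $1/3$.

**Lemma 12 (Patterns from Instability).** Suppose that $r\ge2$ is not stable, and let $1<r'<r$. There are consecutive positions $i=1,\dots,\ell$, with discounts $\gamma(i)>0$, that form either a non-terminal part of one stage or the whole cycle. There are also $\alpha_i>0$, $\xi_i\ge0$, $\rho>1$ and $\theta\in(0,1)$ such that:

- **(a)** Each $\xi_i$ equals $\rho^{y_i}$ for an integer $y_i$, except that $\xi_\ell=0$ in the one-stage case. Some $y_i$ is positive.
- **(b)** $\alpha_{i+1}\ge\alpha_i\xi_i^{r'}/A$, with indices modulo $\ell$.
- **(c)** With $\Delta_i=\xi_i-1/\gamma(i)$, the sum of $\alpha_i(\Delta_i-\theta|\Delta_i|)$ over each group is nonnegative.

## Appendix B. Proofs of Propositions, Corollaries and Lemmas

### B.1 Proof of Corollary 6

**Step 1: Lower bound.** Write
$$\varphi_r(u)=1+(r-1)\big(1-e^{-\log(u/A)/(r-1)}\big).\tag{4}$$
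Then $\varphi_r(u)\le1+\log(u/A)$, so $\Phi_r(u)>E_j$ implies $u>E_{j+1}$. If $r$ is stable, some $u$ has $\Phi_r^{h-1}(u)>0=E_0$. Hence $r>\Phi_r(u)>E_{h-2}$.

**Step 2: Upper bound.** Take $\tilde A=2A$ and $\tilde\gamma_k=\max\{\gamma_k,1/2\}$, so that $\tilde\gamma:=\prod_k\tilde\gamma_k<1$. Let $F_0=1$ and $F_{j+1}=\tilde Ae^{2F_j}$. Set $u_k=F_{h-1}$ and $r=c_0F_{h-2}$, with $c_0\ge3$.

Since $1-e^{-t}\ge t/2$ on $[0,1]$, formula (4) gives $\tilde\Phi(F_{j+1})\ge F_j$ for $j\le h-2$. Therefore
$$1\ge\tilde m_k\ge\tilde A^{-2}e^{-2F_{h-2}}.$$
Also $H\le2KF_{h-2}$. A sufficiently large $c_0$, independent of the horizons, thus ensures both (2) and $A^{H/r}\le\tilde\gamma^{-1/2}$. In particular $r$ is stable, because $\tilde\Phi\le\Phi_r$ and both maps are nondecreasing.

The $\lambda_k$ lie within a factor $e^{O(r)}$ of one another, so $1/\kappa\le e^{O(r)}$. For $\epsilon\le1/2$, Theorem 4 gives
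$$n^*(\epsilon,N)\le(e^{O(r)}/\epsilon)^r\log(4N)\le\epsilon^{-O(r^2)}\log N.$$

**Step 3: Comparison with towers.** Both $E_j$ and $F_j$ tend to infinity, since $E_1>0$, $E_{j+1}\ge AE_j$ and $F_{j+1}\ge2F_j$. Consider any sequence $x_{j+1}=ae^{bx_j}$ that tends to infinity. For small $c_1$ and large $c_2$, it eventually satisfies $c_1x_{j+1}\ge2^{c_1x_j}$ and $c_2x_{j+1}\le2^{c_2x_j}$. It therefore lies between towers of height $j\pm O(1)$. ∎

### B.2 Proof of Corollary 7

For $s>d/p$, a ball of $B^s_{p,q}([0,1]^d)$ has a sup-norm $\zeta$-net of log-cardinality $O(\zeta^{-d/s})$ (Edmunds and Triebel, 1996, Section 3.3). Take the product of these nets over stages and actions, and clip to $[0,Y]$. Theorem 4 bounds the gap by $O(\zeta+(\zeta^{-\bar d}/n)^{1/r})$. Choose $\zeta=n^{-1/(r+\bar d)}$.

The affine candidates in Theorem 5 have coefficients bounded independently of $\epsilon$, so they lie in any sufficiently large Besov ball. Additional coordinates can be left unused. The lower bound follows. ∎

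### B.3 Proof of Proposition 8

Relabel the stages so that $\gamma_K=0$. A tuple at step $t$ of stage $k$ receives the index $j=H_1+\dots+H_{k-1}+t$ and the weight $\omega=(2A)^{j-H}$. Whenever $\gamma(z)>0$, the next index is larger, so the next weight satisfies $\omega'\ge2A\omega$.

For $x=|g(z)|$ and $y=\max_a|g(s',a)|$, it follows that
$$2\omega x(x-\gamma(z)y)\ge\omega x^2-\frac{\omega'y^2}{2A}.$$
The process augmented with its step number is stationary, so $\mathbb E[\omega'y^2]\le A\,\mathbb E[\omega x^2]$. The inequality of Lemma 9 thus holds with $r=2$ and $\kappa=(2A)^{-H}$. The proof of Theorem 4 now applies with these weights. ∎

### B.4 Proof of Lemma 9

Let $\pi(s)$ maximize $|g(s,\cdot)|$, and set $z'=(s',\pi(s'))$, $x=|g(z)|$ and $y=|g(z')|$.

Let $d(z)$ be the least $d$ such that, starting at $z$ and following $\pi$, one of the first $d$ pairs is almost surely terminal. In stage $k$ we have $d(z)\le H_k$. If $z$ is not terminal, then $d(z')\le d(z)-1$ almost surely.

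For $z$ in stage $k$, define
$$U(z)=\frac{\lambda_k}{u_k}\tilde\Phi^{d(z)-1}(u_k).$$
The iterates of $\tilde\Phi$ decrease, so $U(z)\ge\tilde A\tilde m_k\lambda_k>0$. We claim that, almost surely,
$$r\,\omega(z)x^{r-1}(x-\gamma(z)y)\ge U(z)x^r-\frac{U(z')y^r}{\tilde A}.\tag{5}$$

If $z$ is not terminal, apply (1) with $\tilde A$ in place of $A$ and $u=\tilde\Phi^{d(z)-2}(u_k)$. Multiply by $\lambda_k/u_k$ and use $U(z')\ge\lambda_ku/u_k$.

If $z$ is terminal, Young's inequality bounds the left side of (5) below by $\lambda_kx^r-\gamma_k^r\lambda_ky^r$. Here $U(z)=\lambda_k$, and (3) gives $\gamma_k^r\lambda_k\le U(z')/\tilde A$. This proves the claim.

By invariance, $s'$ follows the state marginal of $\nu$. Since $\pi^b\ge1/A$, the law of $z'$ is at most $A\nu$. The expectation of the right side of (5) is therefore at least
$$(1-A/\tilde A)\,\mathbb E_\nu[U|g|^r]\ge r\kappa\|g\|_{r,\nu}^r.\qquad∎$$

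### B.5 Proof of Lemma 11

**Step 1: Continuation probabilities.** We find $p_v\in[0,1]$, equal to zero if $v$ has no successor, such that $b_v:=\bar g(v)-p_vg(v^+)$ satisfies
$$|b_v|\le1-p_v,\qquad\sum_{v\in c}w(v)b_v=0\ \text{ for every non-top cell }c.\tag{6}$$
Take $p_{v_0}=1$, and take $p_v=0$ in top cells. In a balanced cell, put $\bar p_v=0$ if $v$ has no successor, and otherwise put
$$\bar p_v=\min\left\{\frac{1+\bar g(v)}{1+g(v^+)},\ \frac{1-\bar g(v)}{1-g(v^+)}\right\}\le1.$$
Every $p_v\in[0,\bar p_v]$ satisfies the first condition in (6).

When $v^+$ exists, $\bar p_vg(v^+)-\bar g(v)$ equals $\Delta(v)/(1+g(v^+))$ if $\Delta(v)\ge0$, and $\Delta(v)/(1-g(v^+))$ otherwise. Without a successor it equals $\Delta(v)<0$. Since $g\le\theta$, in all cases
$$\bar p_vg(v^+)-\bar g(v)\ge\frac{\Delta(v)-\theta|\Delta(v)|}{1-\theta^2}.$$
By (L4), $\sum_{v\in c}w(v)b_v$ is nonpositive at $p=\bar p$. It is positive at $p=0$. Scaling $\bar p$ by a common factor within the cell makes it zero.

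**Step 2: Two finite MDPs.** For $\sigma\in\{+1,-1\}$, define an MDP whose states are the nodes and two *exit states* $\top_k,\bot_k$ in each stage. Let $\tau_k\ge1/2$ be one minus the total weight of the terminal nodes of stage $k$. For a node $v$ of stage $k$ with predecessor $u$, put
$$e(v)=\frac{Aw(v)-p_uw(u)}{\tau_{k-1}},$$
omitting the second term if $v$ has no predecessor. By (L1), $e\ge0$ and $\sum_ve(v)\le1/2$.

At $\top_k$ and $\bot_k$, both actions are terminal, with rewards $1$ and $0$ respectively.

- Action $0$ moves to $\top_{k+1}$ or $\bot_{k+1}$ with equal probability.
- Action $1$ moves to each node $v$ of stage $k+1$ with probability $e(v)$, and otherwise to $\bot_{k+1}$.

Now let $v$ be a node of stage $k$. If its position is terminal, both actions are terminal, the reward is $1/2$, and we set $k'=k+1$. Otherwise neither action is terminal, the reward is $0$, and $k'=k$.

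- Action $0$ moves to $\bot_{k'}$. At $v_0$ it instead moves to $\top_{k'}$ or $\bot_{k'}$ with equal probability.
- Action $1$ moves to $v^+$, $\top_{k'}$ and $\bot_{k'}$ with respective probabilities
$$p_v,\qquad\tfrac12(1-p_v+\sigma b_v),\qquad\tfrac12(1-p_v-\sigma b_v).$$

Successors advance the position, so a visit to stage $k$ has at most $H_k-1$ non-terminal steps.

**Step 3: Optimal values.** Let $(B_k)$ solve $B_k=\frac12+\gamma_kB_{k+1}$. We claim that
$$V^*(\top_k)=B_k+\tfrac12,\qquad V^*(\bot_k)=B_k-\tfrac12,\qquad Q^*(v,1)=B_k+\tfrac\sigma2g(v),$$
$$Q^*(v,0)=B_k-\tfrac12\gamma(v)\quad(v\ne v_0),\qquad Q^*(v_0,0)=B_k.$$

Substitute these values into the Bellman equation. Action $1$ is optimal at each $v\ne v_0$, because $g(v)\le\gamma(v)$. Since $v_0$ is not a successor, the equation for $Q^*(v,1)$ reduces to $g(v)=\gamma(v)(p_vg(v^+)+b_v)$, which holds by definition of $b_v$. At an exit state, the mean next value is $B_{k+1}$ under action $0$. It is at most $B_{k+1}$ under action $1$, because $\sum e\le1/2$. The claim follows, and $Q^*$ is constant on cells.

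**Step 4: The logging distribution.** Put mass $w(v)$ on each node and total mass $\tau_k$ on $\{\top_k,\bot_k\}$, and apply one step of $\pi^b$. A node $v$ of stage $k$ receives mass
$$\big(\tau_{k-1}e(v)+p_uw(u)\big)/A=w(v).$$
The terminal states of each stage have total mass one, so the mass of each stage is preserved. Hence $\{\top_k,\bot_k\}$ again has mass $\tau_k$.

These two states have the same outgoing transitions, so the resulting measure $\mu_\sigma$ is invariant. Its mass in each stage lies in $[1,9/8]$ and does not depend on $\sigma$. We take $\nu$ to be the normalization of $\mu_\sigma\otimes\pi^b$.

Treat each exit state as its own cell. Let $\Lambda_\sigma$ be the law of a tuple when both states are replaced by their cells. By (6), the flow out of a non-top cell of nodes does not depend on $\sigma$. The flows out of top cells differ by at most $2w_{\rm top}/A$ in $\ell_1$. The masses of the exit states, and hence their outgoing flows, differ by at most the same amount. Thus
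$$\mathrm{TV}(\Lambda_+,\Lambda_-)\le2w_{\rm top}/A\le w_{\rm top}.\tag{7}$$

**Step 5: An affine embedding.** Write a state of stage $k$ as $(q,x)\in[0,1]^4\times[0,1]$, indexing the coordinates of $q$ by $(\sigma,a)$. Define
$$f_\sigma((q,x),a)=B_k+(1+\gamma_k)\big(q_{\sigma,a}-\tfrac12\big).$$
These functions take values in $[0,2B_k]\subseteq[0,Y]$.

The Q-values of Step 3 lie within $(1+\gamma_k)/2$ of $B_k$. Each cell $c$ therefore has a point $q(c)$ at which $f_\sigma$ equals its optimal Q-values for both signs. Represent $c$ by the segment $\{q(c)\}\times I_c$, where the intervals $I_c$ are disjoint.

Split each $I_c$ into $L$ equal blocks. Regard each block as a circle and divide it into arcs, one for each node of $c$, with lengths proportional to $w$. Rotate the blocks independently and uniformly. An exit state occupies its whole segment.

A point on an arc of $v$ behaves as $v$, and a transition to $v$ selects a uniform point from the arcs of $v$. At every point outside the segments, action $a$ is terminal and pays $q_{\sigma,a}$. It leads to $\top_{k+1}$ with probability $q_{\sigma,a}$ and otherwise to $\bot_{k+1}$.

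For every choice of rotations, $Q^*=f_\sigma$ on the whole cube, and Step 4 supplies an invariant distribution. The terminal sets depend on neither $\sigma$ nor the rotations.

**Step 6: Testing.** Generate the data by drawing finite-state tuples and then choosing a block and a point for each of the $2n$ states. With probability at least $1-2n^2/L$, all block indices are distinct. On this event, averaging over the rotations makes the points independent and uniform in their blocks, whatever their nodes.

By (7), the two averaged data laws are thus within total variation $nw_{\rm top}+4n^2/L$, which is at most $1/3$ for large $L$. Every test of $\sigma$ therefore errs with probability at least $1/3$ on some instance.

Given a policy, guess $\sigma=+1$ if its average probability of action $1$ on the segment of $v_0$ is at least $1/2$. This segment has $\eta_k$-mass at least $8w(v_0)/9$, and the wrong action there loses $g(v_0)/2$. A wrong guess therefore implies $\mathrm{Gap}\ge2g(v_0)w(v_0)/9$. ∎

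### B.6 Proof of Lemma 12

**Step 1: A telescoping identity.** Suppose that $u_i=\varphi_r(u_{i+1})$ for $i=1,\dots,l$, with $u_2,\dots,u_{l+1}\in(0,\infty]$ and $\varphi_r(\infty)=r$. Given $\alpha_1>0$, put
$$\xi_i=(A/u_{i+1})^{1/(r-1)},\qquad\alpha_{i+1}=\alpha_i\xi_i^r/A.$$
Then $u_i=r-(r-1)\xi_i$ and $\alpha_{i+1}u_{i+1}=\alpha_i\xi_i$, with the convention $0\cdot\infty=0$. Consequently,
$$r\sum_{i=1}^l\alpha_i(\xi_i-1)=\alpha_{l+1}u_{l+1}-\alpha_1u_1.\tag{8}$$

Steps 2 and 3 construct a preliminary pattern with three properties: (b) holds with $r$ in place of $r'$; some $\xi_i$ exceeds $1$; and the $\alpha$-weighted mean of $\xi_i$ over each group is at least $1/\gamma(i)$.

**Step 2: Some $m_{H_k}(r)$ is zero.** Iterating $\varphi_r$ from $\infty$ reaches a nonpositive value within $H_k-1$ steps. Otherwise, continuity would give $\Phi_r^{H_k-1}(u)>0$ for large $u$.

Let $\ell$ be the first such time, and use the first $\ell$ positions of stage $k$. Apply Step 1 with $u_{\ell+1}=\infty$ and $u_1\le0$. Then $\xi_\ell=0$ and (8) is nonnegative, which also forces some $\xi_i>1$.

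**Step 3: Every $m_{H_k}(r)$ is positive.** Instability then implies $\gamma_{\rm cycle}>0$. We use all positions and treat the stages in order.

If $h=H_k\ge2$, the continuous function $\Phi_r^{h-1}(u)/u$ vanishes near zero and tends to zero at infinity. It has a maximizer $u_h$, at which all $h-1$ iterates are positive. Apply Step 1 with $l=h-1$. Since $\varphi_r'(u_{i+1})=\xi_i^r/A$, the first-order condition reads
$$\alpha_h/\alpha_1=u_1/u_h=A\,m_h(r).$$
Hence (8) vanishes. The relation $\alpha_h/\alpha_1=Am_h(r)$ also holds when $h=1$.

Give the terminal position the ratio $\xi_h=1/\gamma_k$. Condition (b) then requires the next stage to start with weight at least
$$\alpha_h\gamma_k^{-r}/A=\alpha_1m_h(r)\gamma_k^{-r}.$$
Use equality for $k<K$. After a full cycle, the required weight is the initial weight multiplied by $\prod_km_{H_k}(r)/\gamma_{\rm cycle}^r\le1$. So (b) also holds at the last position. Some ratio $1/\gamma_k$ exceeds $1$.

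**Step 4: Creating slack.** Replace every $\xi_i$ by $\xi_i^{r/r'}$, which gives (b). Each group mean was at least $1/\gamma(i)\ge1$. By Jensen's inequality it strictly increases, unless all ratios in the group equal $1$. In that exceptional case all its $\Delta_i$ vanish.

Round every nonzero ratio down to an integer power of $\rho$. This preserves (b) and leaves ratios equal to $1$ unchanged. For $\rho$ close to $1$, the strict inequalities persist and some ratio still exceeds $1$. Thus (a) holds, and (c) holds for sufficiently small $\theta$. ∎

## Appendix C. Proofs of the Main Theorems

### C.1 Proof of Theorem 2

It suffices to take $A=2$. We build a ladder in a longest stage, using its $\ell=H_{\max}-1\ge9$ non-terminal positions.

**Step 1: Nodes and weights.** Let $t_1=\dots=t_9=0$, and let $t_{i+1}=2^{t_i}$ for $i\ge9$. Put
$$\alpha_i=4^{-t_i},\qquad d_i=2t_{i+1}\ \ (i\ge9),\qquad J=d_\ell=2\,\mathrm{tow}(H_{\max}-10).$$
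Since $t_i\ge i-9$,
$$\sum_{i=1}^\ell\alpha_i<10,\qquad\sum_{i=9}^\ell\alpha_id_i=2\sum_{i=9}^\ell2^{-t_i}\le4.\tag{9}$$

The nodes are $(i,j)$ with step $1\le i\le\ell$ and level $1\le j\le J$, together with $v_0=(1,0)$. The cells are the levels, and level $J$ is the top cell. Set $w(i,j)=\alpha_i2^{-j}/90$.

Below the top, the successor of $(i,j)$ is $(i+1,j+1)$ if $i\le8$. For $i\ge9$ it is $(i+1,j-d_i)$ if $j-d_i\ge1$, and there is none otherwise. In particular, nodes of step $\ell$ have no successor, because $d_\ell=J$.

The ratio $w(v^+)/w(v)$ is $1/2$ for $i\le8$ and $4^{t_i}$ for $i\ge9$. The total weight is at most $11/90<1/8$. Hence (L1) holds.

**Step 2: Amplitudes.** Let $G(j)=0$ for $j\le0$ and $G(1)=1$. For $1\le j<J$, define
$$8\big(G(j+1)-G(j)\big)=\frac32\sum_{i=9}^\ell\alpha_i\big(G(j)-G(j-d_i)\big).\tag{10}$$
By induction, $G$ is nondecreasing. Telescoping gives $\sum_{j=1}^{J-1}(G(j)-G(j-d))\le d\,G(J)$. Summing (10) over $j$ and using (9), we obtain $8(G(J)-1)\le6G(J)$. Therefore $G(J)\le4$.

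Set $g(i,j)=G(j)/20$ for $j\ge1$, and $g(v_0)=1/20$. Then (L2) holds with $\theta=1/5$, and (L3) holds. By (10), at each level $1\le j<J$ the positive part of $w\Delta$ sums to $3/2$ times the negative part. This is (L4) with equality.

**Step 3: Sample size.** We have $w_{\rm top}\le2^{-J}/9$ and $g(v_0)w(v_0)/5=1/9000>10^{-4}$. Lemma 11 rules out every $n\le2^J$, and $2^J\ge\mathrm{tow}(H_{\max}-9)$.

**Step 4: Coverage when $K=1$.** There are no terminal nodes, so $\tau_1=1$ and $e(v)\le2w(v)$. Also $\eta_1(v)\le w(v)$.

Let $S(v)$ be the total weight of $v$ and its ancestors, divided by $w(v)$. Then
$$S(v^+)=1+S(v)\,w(v)/w(v^+).$$
The ratios in Step 1 give $S\le2^9-1$ through step $9$, and $S\le2^9$ thereafter.

To be at $v$ at time $t$, a trajectory must have started at, or entered from an exit state at, either $v$ or one of its ancestors. Each such node $u$ determines the time at which this must happen. Under any policy, that event has probability at most $2w(u)$. Hence the probability of being at $v$ is at most $2^{10}w(v)$, whereas $\nu(v,a)\ge4w(v)/9$.

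Each exit state has $\mu_\sigma$-mass at least $1/4$, so each of its pairs has $\nu$-mass at least $1/9$. Given the node or exit state, the observed point is uniform on its arcs, both along trajectories and under $\nu$. The density ratio is therefore at most $2^{12}$. ∎

### C.2 Proof of Theorem 4

**Step 1: One comparison.** Let $f^\circ\in\mathcal F$ attain $\zeta$. Fix $f\in\mathcal F$, and put $g=f-f^\circ$ and $x=\|g\|_{r,\nu}$. Write
$$\delta_f+\delta_{f^\circ}=g(z)-\gamma(z)(V_f-V_{f^\circ})(s')+2\delta_{f^\circ}.$$
We have $|V_f-V_{f^\circ}|\le\max_a|g(\cdot,a)|$ and $|\mathbb E[\delta_{f^\circ}\mid z]|\le2\zeta$. Lemma 9 and $\omega\le1$ give
$$\mathbb ED(f,f^\circ)\ge\kappa x^r-4\zeta x^{r-1}\ge\frac{3\kappa}4x^r-\frac\kappa4\Big(\frac{16\zeta}\kappa\Big)^r.$$

Each summand of $D(f,f^\circ)$ is at most $4Y|g(z)|^{r-1}\le4Y^r$ in absolute value. Since $r\ge2$, its second moment is at most $16Y^rx^r$.

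Put $\iota=\log(N/\delta)/n$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$\mathbb ED(f,f^\circ)-D(f,f^\circ)\le\sqrt{32Y^rx^r\iota}+6Y^r\iota\le\frac\kappa4x^r+\frac{38Y^r\iota}\kappa.$$
On this event,
$$D(f,f^\circ)\ge\frac\kappa2\|f-f^\circ\|_{r,\nu}^r-\Xi,\qquad\Xi=\frac{38Y^r\iota}\kappa+\frac\kappa4\Big(\frac{16\zeta}\kappa\Big)^r.\tag{11}$$

**Step 2: The winner.** Since $D$ is antisymmetric, (11) gives $\max_{f'}D(f^\circ,f')\le\Xi$. By the definition of $\hat f$, also $D(\hat f,f^\circ)\le\Xi$. Applying (11) to $\hat f$ yields $\|\hat f-f^\circ\|_{r,\nu}^r\le4\Xi/\kappa$. As $r\ge2$ and $\kappa\le1$,
$$\|\hat f-Q^*\|_{r,\nu}\le\frac{17}\kappa\big(\zeta+Y\iota^{1/r}\big).\tag{12}$$

**Step 3: The greedy policy.** Let $\bar\nu$ be the state marginal of $\nu$. Any $H$ consecutive steps visit every stage, so stationarity gives each stage mass at least $1/H$. Hence $\eta_k\le H\bar\nu$.

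If a state law is at most $c\bar\nu$, the pair law under any policy is at most $cA\nu$. By invariance, the next state law is at most $cA\bar\nu$. Starting from $\eta_k$, the law of $s_t$ is therefore at most $HA^t\bar\nu$. With $W(s)=\max_a|\hat f(s,a)-Q^*(s,a)|$, it follows that
$$\mathbb EW(s_t)\le(HA^{t+1})^{1/r}\|\hat f-Q^*\|_{r,\nu}.$$

Let $\Gamma_t\le\gamma_{\rm cycle}^{\lfloor t/H\rfloor}$ be the discount accumulated before time $t$. Telescoping the Bellman equation along $\hat\pi$ and using greediness, we get
$$\mathbb E_{\eta_k}[V^*-V^{\hat\pi}]=\mathbb E\sum_{t\ge0}\Gamma_t\big(V^*(s_t)-Q^*(s_t,a_t)\big)\le2\sum_{t\ge0}\gamma_{\rm cycle}^{\lfloor t/H\rfloor}\,\mathbb EW(s_t).$$
Summing in blocks of length $H$ bounds the right side by
$$\frac{2H^2A^{H/r}}{1-\gamma_{\rm cycle}A^{H/r}}\,\|\hat f-Q^*\|_{r,\nu}.$$
Substituting (12) completes the proof. ∎

### C.3 Proof of Theorem 5

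Stable values exist by Step 2 of Appendix B.1. Theorem 4 gives $n^*(\epsilon,N)=O(\epsilon^{-r})$ for each of them, so the upper limit is at most $r^*$.

Suppose first that $r^*=2$. Make all pairs terminal and let the transitions be independent of the state and action. In one stage, give the two actions Bernoulli rewards with means $1/2$ and $1/2\pm3\epsilon$. The two data laws have Kullback–Leibler divergence $O(n\epsilon^2)$, and an $\epsilon$-optimal policy identifies the sign. Hence $n^*(\epsilon,2)=\Omega(\epsilon^{-2})$.

Now let $2<r'<r<r^*$. Since $r$ is not stable, Lemma 12 supplies a pattern. Let $\bar y=\max_iy_i$, and fix an integer $J\ge1$.

**Step 1: The ladder.** Take the nodes $(i,j)$ with $1\le i\le\ell$ and $1\le j\le J+\bar y$. A cell consists of the nodes with the same group and level. Cells above level $J$ are top cells. Set
$$w(i,j)=c_1\alpha_i\rho^{-r'j},\qquad g(i,j)=c_2\rho^{-J}(\rho^j-1).$$
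For $j\le J$, the node $(i,j)$ has successor $(i+1,j+y_i)$ if $\xi_i>0$ and $j+y_i\ge1$, and has none otherwise.

Choose $i_0$ with $y_{i_0}\ge1$, and add the decision node $v_0=(i_0,1-y_{i_0})$. Its weight is given by the same formula, its successor is $(i_0+1,1)$, and its amplitude is $\gamma(i_0)g(v_0^+)$. Its level is at most zero, so (L3) holds.

**Step 2: Verification.** By (b), $w(v^+)/w(v)=\alpha_{i+1}/(\alpha_i\xi_i^{r'})\ge1/A$. Sufficiently small $c_1,c_2>0$, independent of $J$, then give (L1) and (L2).

For $v=(i,j)$ with $1\le j\le J$, we have $g(v^+)=c_2\rho^{-J}\max\{\xi_i\rho^j-1,0\}$. Since $\gamma(i)\le1$,
$$\Delta(v)\ge c_2\rho^{j-J}\big(\xi_i-1/\gamma(i)\big).$$
The map $t\mapsto t-\theta|t|$ is increasing and positively homogeneous, so (c) implies (L4).

**Step 3: Conclusion.** With constants independent of $J$,
$$w_{\rm top}=O(\rho^{-r'J}),\qquad g(v_0)w(v_0)=\Theta(\rho^{-J}).$$
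For small $\epsilon$, choose the largest $J$ with $g(v_0)w(v_0)/5>\epsilon$. Lemma 11 gives $n^*(\epsilon,N)\ge n^*(\epsilon,2)=\Omega(\epsilon^{-r'})$. Letting $r'$ increase to $r^*$ proves the theorem. ∎
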